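# Side Payments Restore Subgame Perfection for Dynamic Coalitions: Exactly in Deterministic Sequential Games on Graphs, Approximately in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player invited into a temporary coalition must compare the offer with what would follow a refusal, and that depends on the coalitions that form later. Subgame-perfect equilibrium resolves this circularity, but with preferences over temporal goals it may not exist. We show that voluntary payments restore existence for every finite coalition protocol, provided utility is linear in money and budgets are unlimited. We prove three results. First, in deterministic games with LTL goals and sequential moves, an exact, pure, finite-memory subgame-perfect equilibrium exists. It uses no payment on the equilibrium path, and for co-safe goals it is computable in time polynomial in the product game. Second, if money can be publicly discarded, every finite concurrent stochastic game with bounded Borel utilities has a subgame-perfect $\varepsilon$-equilibrium for every $\varepsilon>0$. Both statements are false without payments. Third, for co-safe goals and monotone utilities, one-round contracts signed simultaneously support a subgame-perfect $\varepsilon$-equilibrium within $\varepsilon$ of maximum social welfare.

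## 1 Introduction

Two warehouse robots with different owners may agree to lift a pallet together and then part. Whether either should agree depends on what the others would do after a refusal. They might obstruct the robot that refused, or they might return with a better offer. A theory of temporary coalitions has to determine which response is credible.

Yilmaz, Kulkarni and Topcu [2025] introduced a model of such coalitions in games on graphs with preferences over temporal goals. In each round a leader recruits a partner, who accepts any offer as good as what it can secure against hostile opponents. This test does not ask whether the opponents would want to be hostile. Those authors point out that the rationality of a coalition and the value of staying outside it depend on each other. They also leave stochastic games and social welfare for future work.

Dynamic coalition formation with endogenous continuation values has been studied extensively under discounting [Konishi and Ray, 2003; Gomes and Jehiel, 2005]. The same holds for stochastic games with voluntary transfers [Goldlücke and Kranz, 2018]. Discounting makes payoffs continuous, so existence follows from standard fixed-point arguments. Temporal goals give discontinuous payoffs.

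For such payoffs, existence is known in special cases. Turn-based games have subgame-perfect equilibria when each player has one win/lose goal [Ummels, 2006], and approximate ones when payoffs are bounded and lower semicontinuous [Flesch et al., 2010]. With finitely many outcomes, they have profiles that resist finitely many deviations [Bruyère et al., 2017]. In general, however, pure subgame-perfect equilibria fail to exist [Solan and Vieille, 2003], and so do randomized approximate ones [Flesch et al., 2014]. Recent work therefore treats existence as a decision problem [Bruyère et al., 2026]. Results on correlated and approximate equilibria of concurrent games [Mashiah-Yaakovi, 2015; Flesch and Solan, 2024; arXiv:2612.40161] cannot be strengthened to subgame perfection in general, because of the same counterexamples.

There are two obstacles. First, a punishment may have to last forever, and the punishers may dislike that outcome. Second, infinitely many deviations can be profitable even when no finite number is. We overcome both with a *standing fine*. An offender is punished for one step at a time, and after each step it is asked again to pay. The punishers cooperate because they always expect payment at the next step. An offender who never pays nevertheless receives the entire infinite punishment. The main work is to find values for which all these threats are credible at once.

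Our contributions are the following.

- **Exact synthesis.** For deterministic games with LTL goals and any sequential protocol, side payments yield a pure finite-memory subgame-perfect equilibrium. For co-safe goals we construct it in time polynomial in the product game (Theorem 1).
- **General existence.** If money can be discarded, subgame-perfect $\varepsilon$-equilibria exist for any number of players, with simultaneous moves, stochastic transitions and bounded Borel utilities (Theorem 2). No mediator or correlation device is used.
- **Social welfare.** For co-safe goals and monotone utilities, simultaneously signed one-round contracts support nearly maximum welfare in a subgame-perfect $\varepsilon$-equilibrium (Theorem 3).

All three results assume utility linear in money and unlimited budgets. To our knowledge, Theorems 1 and 2 are the first to show that payments remove the non-existence of subgame-perfect equilibria in undiscounted games.

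We use several known ideas. Punishing for one step and then collecting a fine comes from Abreu [1988] and Goldlücke and Kranz [2018]. Edge pruning follows Ummels [2006], and our acceptable plays follow Flesch and Predtetchinski [2017]. Lemma 6 adapts Martin [1998]. Restarting Martin's labels and playing one-shot equilibria of them, as in Lemma 4, is a technique of Flesch and Solan [2024]. Monitoring by closed sets appears in Ashkenazi-Golan et al. [2022].

## 2 Preliminaries

**Notation.** The players are $P_1,\dots,P_N$, with $N\ge2$. On vectors, inequalities, limits, minima and maxima ($\vee$) act coordinatewise. A scalar added to a vector is added to every coordinate.

### 2.1 Multiplayer Games on Graphs

**Definition 1.** A *game* $G$ has a finite set of states labeled by atomic propositions, an initial state, and a finite action set for each player. Each state and joint action determine a distribution of the next state. The game is *deterministic* if these distributions are point masses.

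We use two determinacy theorems for two-player win/lose games of perfect information.

- In a parity game on a finite graph, the two winning regions partition the vertices. Each side has a positional strategy that wins throughout its region [Emerson and Jutla, 1991].
- For arbitrary move sets, if the winning set is Borel in the product of the discrete topologies, then one side has a winning strategy [Martin, 1975].

### 2.2 Specifying Temporal Goals

The goals form a finite set $\Phi$ of LTL formulas. Every Boolean combination of them is recognized by a deterministic parity automaton. A syntactically co-safe (scLTL) formula holds on a path exactly when some finite prefix certifies it. These prefixes are recognized by a finite automaton with absorbing accepting states [Kupferman and Vardi, 2001].

### 2.3 Preference Modeling

Each player has a preorder on the subsets of $\Phi$. We fix a utility $u_i:2^\Phi\to\mathbb Q$ that is larger on strictly preferred sets, such as the negative of the rank used by Yilmaz et al. The utility of a path is that of the set of goals it satisfies. Theorem 2 allows $u_i$ to be any bounded Borel function of the path.

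## 3 Problem Formulation

**Definition 2.** A *protocol* assigns to each state a finite tree, which is played in every round at that state. At each internal node the players choose simultaneously from finite sets of moves, and the choices become public. Each leaf specifies a joint action of $G$. The protocol is *sequential* if at most one player has a choice at each node.

In the *leader protocol*, $P_1$ may name a partner and propose a pair of actions. The partner accepts or refuses, and acceptance binds both for the round. All unbound players then choose their actions. If they choose simultaneously, this is the interaction of Yilmaz et al. with refusal made explicit. If they choose in a fixed order, the protocol is sequential. In the *trivial protocol* the players just choose their actions.

**Definition 3.** With *side payments*, every internal node is preceded by a payment stage. There each player may publicly give nonnegative amounts to other players or discard them. The *net payoff* of $P_i$ is $u_i$ plus the limit inferior of its cumulative receipts minus outlays.

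Payments are never enforced. In the profiles we construct, a player who deviates alone receives a bounded total. Its expected net payoff is therefore well defined in $[-\infty,\infty)$.

**Definition 4.** A profile of behavior strategies is a *subgame-perfect $\varepsilon$-equilibrium* ($\varepsilon$-SPE) if, after every finite history, no player can raise its expected net payoff by more than $\varepsilon$ by changing its own strategy. An *SPE* is a $0$-SPE.

Thus proposals, refusals and the responses to refusals must all be optimal. Coalitions alone do not ensure that this is possible, as the game of Solan and Vieille [2003] shows.

**Proposition 1.** *There is a deterministic two-player game with two scLTL goals in which the leader protocol without payments has no pure SPE.*

*Proof.* At state $s_i$, player $P_i$ either stops or passes to the other state. The goals are "$P_1$ eventually stops" and "$P_2$ eventually stops." The utilities are $(1,2)$ if $P_1$ stops, $(0,1)$ if $P_2$ stops, and $(2,0)$ if neither does.

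Consider a pure SPE and the subgames that start a round. Each player can remain unbound. Since $P_2$ can secure $1$ at $s_2$, someone stops in every such subgame. Since $P_1$ can secure $1$ at $s_1$, it is $P_1$ who stops in every subgame at $s_1$. Hence $P_2$ can obtain $2$ by passing, and every round at $s_2$ ends in a pass. But then $P_1$ gains by passing in every round at $s_1$ and conforming elsewhere. ∎

**Problem 1.** Given a game, a protocol and utilities, find an SPE, or an $\varepsilon$-SPE, of the game with side payments.

## 4 Main Results

Proofs of the lemmas are in Appendix A.

### 4.1 Value of a State

Let $G$ be deterministic and the protocol sequential. The *product game* $H=(V,E_0)$ is the graph of reachable tuples consisting of a state, a protocol node, and states of parity automata for the conditions $u_i\ge c$. For scLTL we use the finite automata of the goals instead. Each vertex has an owner, who chooses the outgoing edge. Each condition $u_i\ge c$ is a parity condition on $H$, so utilities ignore finite prefixes.

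Let $E\subseteq E_0$ leave every vertex with a successor. Define $\mathsf{Val}^E_i(v)$ as the largest utility that $P_i$ can force from $v$ in $(V,E)$. We omit $E$ when it is clear. Along an edge of $E$, the owner's value cannot rise and the other players' values cannot fall.

At a vertex of value $c$, let $\sigma_i$ follow a fixed positional strategy that forces $u_i\ge c$. On a play in $E$ consistent with $\sigma_i$, the value $\mathsf{Val}_i$ is nondecreasing and eventually constant. Hence $u_i\ge\mathsf{Val}_i(v)$ at every vertex $v$ of that play. The *$\sigma$-play* from $v$ is the play in which every $P_i$ follows $\sigma_i$.

**Definition 5.** Fix $E$.

- An edge of $E_0$ is a *concession* if it strictly lowers the value of the player who takes it.
- A play of $H$ is *acceptable* if $u_j\ge\mathsf{Val}_j(v)$ whenever it visits a vertex $v$ owned by $P_j$.
- The set $E$ is *sound* if every acceptable play stays in $E$.
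- A vertex $v$ is *$i$-closed* if no acceptable play from $v$ has $u_i>\mathsf{Val}_i(v)$.

**Lemma 1.** *Let $E$ be sound.*

*(a) Every $\sigma$-play is acceptable. Every acceptable play has $u_i\ge\mathsf{Val}_i(v)$ for all $i$ and all its vertices $v$.*

*(b) A non-concession followed by an acceptable play is acceptable. In particular, every edge outside $E$ is a concession.*

*(c) A non-concession from an $i$-closed vertex $v$ leads to an $i$-closed vertex with the same $\mathsf{Val}_i$. If from $v$ the others follow $\sigma$ and $P_i$ makes no concession, then $u_i\le\mathsf{Val}_i(v)$.*

### 4.2 Synthesis of Subgame-Perfect Strategies

A punisher will make a concession if an acceptable play follows it. If that play gives the offender more than its value, the difference can be charged as a fine. Otherwise there is nothing to charge, and the offender might exploit the concession repeatedly. Algorithm 1 removes the concessions for which it cannot exclude this.

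**Algorithm 1: Credible edges.** Concessions and acceptability refer to the current $E$.

1. Set $E\gets E_0$.
2. For each player $P_i$ and each utility $c$ that it attains in $H$:
   - Let $B_0$ consist of the other players' concessions in $E$ that begin no acceptable play with $u_i>c$.
   - For $k=0,1,\dots$, let $Z_k=\{v:\mathsf{Val}_i^{E\setminus B_k}(v)\le c\}$. Obtain $B_{k+1}$ from $B_k$ by dropping each edge that begins an acceptable play whose $P_i$-vertices all lie in $Z_k$. Stop when $B_{k+1}=B_k$.
   - If this final $B_k$ is nonempty, set $E\gets E\setminus B_k$ and restart step 2.
3. Return $E$ and the sets from the last pass.

**Lemma 2.** *Algorithm 1 terminates and returns a sound $E$.*

Fix the output. For each pair $(i,c)$, the sets $B_k$ decrease to $\emptyset$, so the sets $Z_k$ increase to $\{v:\mathsf{Val}_i(v)\le c\}$. Given $v$, take $c=\mathsf{Val}_i(v)$ and the least $k$ with $v\in Z_k$. Put $\mu_i(v)=(c,k)$, and order these pairs lexicographically.

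If $P_i$ owns $v$, let $\tau_i(v)$ be the edge chosen by $\sigma_i$. Otherwise let it be the edge chosen by a fixed positional strategy with which the other players force $u_i\le c$ from $Z_k$ in $E\setminus B_k$.

**Lemma 3.**

*(a) The edges $\tau_i(v)$ preserve $\mathsf{Val}_i$. Neither they nor any move of $P_i$ increases $\mu_i$.*

*(b) If $\mu_i=(c,k)$ throughout a play on which the others follow $\tau_i$, then $u_i\le c$.*

*(c) Suppose $\tau_i(v)$ is a concession that begins no acceptable play with $u_i>\mathsf{Val}_i(v)$. Then it begins an acceptable play whose $P_i$-vertices all have $\mu_i<\mu_i(v)$.*

**Theorem 1.** *Every deterministic game with LTL goals, a sequential protocol and side payments has a pure finite-memory SPE. No payment is made on its path, and every prescribed payment is a transfer between $P_1$ and one other player. For scLTL goals, it can be computed in time polynomial in the size of $H$ and its utility labels.*

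*Proof.* A *plan* is an acceptable play with at most one fine. Fines go to $P_1$, or to $P_2$ if $P_1$ is the payer. We define two plans at each vertex $v$, writing $c=\mathsf{Val}_i(v)$.

The plan $\mathsf{Settle}_i(v)$ is the $\sigma$-play if $v$ is $i$-closed. Otherwise it is an acceptable play with $u_i>c$, and $P_i$ owes the fine $u_i-c$ at $v$, before the first move.

The plan $\mathsf{Press}_i(v)$ begins with the edge $e=(v,w)=\tau_i(v)$.

1. If $e$ is not a concession, continue with $\mathsf{Settle}_i(w)$.
2. If $e$ is a concession that begins an acceptable play with $u_i>c$, take that play. Then $P_i$ owes $u_i-c$ at $w$.
3. Otherwise take the play of Lemma 3(c), with no fine.

By Lemmas 1 and 3, each of these plans is acceptable and gives $P_i$ net payoff exactly $c$.

The players begin with any acceptable play and no fine. If $P_i$ departs from the current plan by moving to $w$, they adopt $\mathsf{Settle}_i(w)$. If $P_i$ does not fully pay a fine due at $v$, they adopt $\mathsf{Press}_i(v)$. Call these two events *offenses*. Other payments are ignored. All conditions on plans are $\omega$-regular, so the plans can be chosen ultimately periodic and the profile has finite memory.

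Fix a history, and let only $P_i$ deviate after it. Its *prospect* is its net receipts so far plus its net payoff from conforming from now on.

No deviation raises the prospect. Before a wrong move from $v$ to $w$, conforming is worth at least $\mathsf{Val}_i(v)$. Afterwards it is worth $\mathsf{Val}_i(w)\le\mathsf{Val}_i(v)$. Both before and after a failure to pay at $v$, conforming is worth $\mathsf{Val}_i(v)$. Other outlays only lower the prospect. Hence finitely many offenses are unprofitable.

Suppose there are infinitely many. After the first, $P_i$ receives nothing. Fines take finitely many positive values, so paying infinitely many gives $-\infty$. We may thus pass to a suffix on which no fine is paid in full. Let $v_1,v_2,\dots$ be the vertices where successive plans are adopted. Between $v_n$ and $v_{n+1}$ there are three possibilities.

- (i) The plan is of type 3. The next offense is a move from a $P_i$-vertex of that plan, so $\mu_i(v_{n+1})<\mu_i(v_n)$.
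- (ii) Play enters $\mathsf{Settle}_i$ at an $i$-closed vertex. By Lemma 1(c), $\mathsf{Val}_i$ stays constant until $P_i$ makes a concession.
- (iii) Otherwise the next offense occurs within one move, which is a $\tau_i$-edge or a move of $P_i$. Thus $\mu_i(v_{n+1})\le\mu_i(v_n)$.

In all cases $\mathsf{Val}_i(v_n)$ is nonincreasing, so it is eventually a constant $c$. If (ii) occurs after that point, then $P_i$ makes no further concession, all later vertices are $i$-closed, and the others follow $\sigma$ forever. Lemma 1(c) gives $u_i\le c$. If (ii) does not occur, then $\mu_i$ is eventually constant and only (iii) occurs. Lemma 3(b) gives $u_i\le c$.

In either case the net payoff is at most the limit of the prospects, and hence at most the initial prospect. The running time is established next. ∎

**Complexity.** For scLTL, each vertex is labeled by the goals satisfied so far, and labels only grow. Values are therefore computed by solving Büchi games.

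To find an acceptable play, try each possible final label, which fixes all utilities. Delete the vertices whose owners' values exceed their utilities, and the $P_i$-vertices outside $Z_k$ when required. Then search for a path, with the required first edge, to a cycle carrying that label.

The algorithm restarts at most $|E_0|$ times. Each pass examines at most $N|V|$ pairs $(i,c)$, with at most $|E_0|+1$ inner steps each. The total time is polynomial, and the profile has $O(N|V|^2)$ memory states.

### 4.3 Simultaneous Moves and Stochastic Games

**Theorem 2.** *Every game with bounded Borel utilities, any protocol and side payments has an $\varepsilon$-SPE for every $\varepsilon>0$. The only prescribed payments are discarded amounts.*

Normalize $u=(u_i)_i$ to take values in $[0,1]^N$ and fix $\varepsilon\in(0,1/4]$. We construct a $13\varepsilon$-SPE.

Let $\mathcal T$ be the finitely branching tree of histories of the game without payments, with one step for each internal protocol node. For a function $f$ on the children of $h$ and a profile $\alpha$ of independent mixed moves, let $f(h,\alpha)$ be the expectation of $f$ at the next history. Put
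$$\mathsf{BR}_i(f;h,\alpha)=\max_{a_i}f(h,a_i,\alpha_{-i}).$$
For vector-valued $y$, we call $\alpha$ an *equilibrium of $y$ at $h$* if $\mathsf{BR}_i(y_i;h,\alpha)=y_i(h,\alpha)$ for all $i$. One exists by Nash's theorem.

**Definition 6.** A *scheme* consists of a behavior profile $\sigma$ on $\mathcal T$ and a bounded function $x:\mathcal T\to\mathbb R^N$ such that, for every $h$:

1. $\sigma(h)$ is an equilibrium of $x$ at $h$;
2. $x(h)\le x(h,\sigma(h))$;
3. when $\sigma$ is played from $h$, almost surely $\limsup_t x(h_t)\le u$.

Under $\sigma$, the process $x$ is a bounded submartingale, so $x\le1$. We next specify which threats are credible if the players' outside options are given by a function $\Lambda$.

**Definition 7.** Let $\Lambda:\mathcal T\to\mathbb R^N$ be bounded. A *$\Lambda$-threat* at $h$ is a pair $(\alpha,y)$ in which $\alpha$ is an equilibrium of $y$ at $h$ and, for each child $g$,
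$$\Lambda(g)-\varepsilon\le y(g)\le x(g)+\varepsilon$$
for some scheme with $x\ge\Lambda-\varepsilon$ everywhere. This scheme may depend on $g$, and is said to *support* $y(g)$.

A *$\Lambda$-claim* of $P_i$ is a function $D:\mathcal T\to[0,2]$ such that $\limsup_tD(h_t)\le u_i$ on every play, and
$$D(h)\le\mathsf{BR}_i(D\vee y_i;h,\alpha)\tag{1}$$
for every $h$ and every $\Lambda$-threat $(\alpha,y)$ at $h$.

A claim describes what an offender can secure when, after each threat, it may either settle for $y_i$ or continue to resist. Raising $\Lambda$ removes threats, and so preserves claims.

**Lemma 4.** *Let each $\Lambda_i$ be the pointwise supremum of a nonempty family of functions $D:\mathcal T\to[0,2]$ with $\limsup_tD(h_t)\le u_i$ on every play. Suppose these functions satisfy (1) whenever $\alpha$ is an equilibrium of $y$ at $h$ and $\Lambda-\varepsilon\le y\le\Lambda$ on the children of $h$. Then for every $\delta>0$ some scheme has $x\ge\Lambda-\delta$.*

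The next lemma resolves the circular dependence between outside options and threats.

**Lemma 5.** *There is a function $\Lambda:\mathcal T\to[0,1]^N$ such that each $\Lambda_i$ is the supremum of all $\Lambda$-claims of $P_i$, and for every $\delta>0$ some scheme has $x\ge\Lambda-\delta$.*

Fix this $\Lambda$. For a threat $(\alpha,y)$ at $h$, every claim satisfies $D\le\Lambda_i\le y_i+\varepsilon$ on the children. Hence (1) gives
$$\Lambda_i(h)\le y_i(h,\alpha)+\varepsilon.\tag{2}$$

**Lemma 6.** *For every $i$ and $h$ there is a bounded function $U$ on the subtree at $h$, called a cap, such that:*

*(a) $U(h)\le\Lambda_i(h)+\varepsilon$;*

*(b) $\limsup_tU(h_t)\ge u_i$ on every play through $h$;*

*(c) at every $g$ in the subtree, some $\Lambda$-threat satisfies $\mathsf{BR}_i(U\vee y_i;g,\alpha)\le U(g)$.*

One difficulty remains. A scheme leaves a surplus $Y=u-\limsup_t x(h_t)$, which a player might influence by undetectable deviations. We must charge for this surplus at finite times. We use the cautious estimate
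$$\beta_i(g)=-\varepsilon\log\mathbb E_{\sigma,g}\big[e^{-Y_i/\varepsilon}\big],$$
where $\sigma$ is played from $g$. Then $0\le\beta\le1+\varepsilon$ for every scheme with $x\ge\Lambda-\varepsilon$.

Under $\sigma$, the process $e^{-\beta_i/\varepsilon}$ is a positive martingale. Lévy's convergence theorem gives $\beta(h_t)\to Y$ almost surely. By the maximal inequality, $\beta_i$ ever falls by $s$ below its starting value with probability at most $e^{-s/\varepsilon}$. Integrating over $s$ gives
$$\mathbb E_{\sigma,g}\Big[\beta_i(g)-\inf_{t\ge|g|}\beta_i(h_t)\Big]\le\varepsilon.\tag{3}$$

*Proof of Theorem 2.* The players enter each payment stage, at a history $g$, with a *promise* $y\ge\Lambda(g)-\varepsilon$. At the root the promise is $\Lambda$, and they open a phase using a scheme with $x\ge\Lambda-\varepsilon$.

**Phases.** When a phase opens at $g$ with scheme $(\sigma,x)$, choose a deadline $d\ge|g|$ and a closed set $K$ of plays through $g$ such that $\mathbb P_{\sigma,g}(K)\ge1/2$ and
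$$\beta(h_t)\ge Y-\varepsilon\quad\text{for all }t\ge d\text{, on every play in }K.\tag{4}$$
These exist by almost sure convergence and inner regularity.

The phase maintains a bonus $b$. At the opening and at time $d$, it is *reset* to $b(g)=\beta(g)$. At other histories, $b(g)$ is the minimum of $\beta(g)$ and the previous bonus. Put
$$w(g)=x(g,\sigma(g))+b(g).$$
At $g$ the players discard the amounts $w(g)-y$, plus a fee of $2\varepsilon$ each if the phase is opening. They then play $\sigma(g)$. At the next history $g'$ the promise is
$$y'=x(g')+\min\{b(g),\beta(g')\}.\tag{5}$$
If no play of $K$ passes through $g'$, a new phase opens there with the same scheme. All prescribed payments are nonnegative, and those at an opening are at least $\varepsilon$.

**Defaults.** If some players discard less than prescribed at $g$, the phase ends. The least-indexed such player $P_i$ becomes the target. If it was also the target at the previous step, with a cap satisfying $U(g)\le\Lambda_i(g)+2\varepsilon$, that cap is kept. Otherwise a fresh cap is taken at $g$.

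The players then play $\alpha$, where $(\alpha,y)$ is the threat in Lemma 6(c). At the next history $g'$ they open a phase with promise $y(g')$ and a scheme supporting it.

The *nominal value* $\nu$ of a stage is the promise at a payment stage, $w(g)$ at a move within a phase, and $y(g,\alpha)$ at a threat. Fix any history of the game with payments, with nominal value $\nu$, and a player $P_i$. We count payments from that history on.

**Conforming yields at least $\nu_i-10\varepsilon$.** If we start at a threat, it suffices to prove the bound at the following openings and average. So assume we start in a phase. Under conformity the scheme never changes.

Call $(b_i(g)-\beta_i(g'))^+$ the *loss* at a step. By (5), the next promise plus the loss has expectation $w_i(g)$. The payments therefore telescope. Their expected total before step $n$ is
$$\mathbb E[\text{promise at step }n]-\nu_i+\mathbb E[\text{losses}+\text{fees}].$$
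Later promises are at most $x_i+\beta_i$, which is bounded and converges almost surely to $u_i$. The expected net payoff is thus at least $\nu_i$ minus the expected losses and fees.

A newly opened phase lasts forever with probability at least $1/2$. So the expected number of openings is at most $2$, and expected fees are at most $4\varepsilon$.

The expected number of remaining resets is at most $5$: one for a phase in progress and two for each new phase. They divide time into at most $6$ intervals in expectation. Within an interval, $b_i$ is a running minimum that starts no higher than $\beta_i$. By (3), the conditional expected loss in the interval is at most $\varepsilon$. Expected losses are therefore at most $6\varepsilon$.

**Deviating yields at most $\nu_i+3\varepsilon$.** Let only $P_i$ deviate. It receives no money, so we may assume that its expected total outlay is finite. Define a bounded process $C$ as follows.

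| Stage at $g$ | $C$ |
|---|---|
| Payment stage just after a threat against $P_i$ with cap $U$ | $y_i\vee U(g)$ |
| Any other payment stage | $y_i+2\varepsilon$ |
| Move within a phase | $w_i(g)+2\varepsilon$ |
| Threat against another player | $y_i(g,\alpha)+2\varepsilon$ |
| Threat against $P_i$ | $U(g)$ |

Let $M$ be $C$ minus the outlay so far. We check that $M$ is a supermartingale. At moves this follows from the equilibrium conditions, (5) and Lemma 6(c). At a payment stage there are three cases.

- If $P_i$ pays, the new $C$ minus the payment is at most $y_i+2\varepsilon$. At an opening it is at most $y_i$.
- If $P_i$ defaults and was not just the target, its fresh cap is at most $\Lambda_i(g)+\varepsilon\le y_i+2\varepsilon$.
- If $P_i$ defaults and was just the target, its cap is either kept or replaced by one that is lower at $g$ by more than $\varepsilon$.

Since $M$ is dominated by an integrable variable, it converges almost surely and in mean. Hence, almost surely, $C$ converges and only finitely many replacements of the last kind occur. Also, $P_i$ pays for only finitely many openings, since each costs at least $\varepsilon$. So eventually one of two things happens.

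- A single phase lasts forever. The play lies in $K$ because $K$ is closed. By (4), eventually $w_i(h_t)\ge x_i(h_t)+Y_i-\varepsilon$, so $\lim C\ge u_i$.
- $P_i$ defaults at every step under a single cap. Then $\lim C\ge u_i$ by Lemma 6(b).

The net payoff is therefore at most $\lim M$, whose expectation is at most that of $M$ at any earlier stage.

It remains to compare $M$ with $\nu_i$. If we start in one of the three middle rows of the table, $M=\nu_i+2\varepsilon$. In the last row, $U(g)\le\Lambda_i(g)+2\varepsilon\le\nu_i+3\varepsilon$ by (2). In the first row, look one stage ahead. Paying gives $M\le y_i$, and defaulting gives $M\le\Lambda_i(g)+2\varepsilon\le y_i+3\varepsilon$.

No deviation gains more than $13\varepsilon$. ∎

### 4.4 Social Welfare

We now let coalitions exchange money for actions. The *contract game* uses the trivial protocol with side payments, and adds a signing stage at the start of each round. A contract names a coalition of at least two players, their actions for this round, and transfers among them that sum to zero. Each player simultaneously submits at most one contract. A contract takes effect if all its members submit it, as in Hart and Kurz [1983].

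Let $W^*$ be the supremum of $\mathbb E[\sum_iu_i]$ over all joint strategies in $G$.

**Theorem 3.** *Suppose the goals are scLTL and each $u_i$ is nondecreasing under inclusion of goal sets. For every $\varepsilon>0$, the contract game has an $\varepsilon$-SPE whose expected net payoffs sum to at least $W^*-\varepsilon$. If $G$ is deterministic and actions are chosen sequentially, this also holds with $\varepsilon=0$.*

*Proof.* Put $\eta=\varepsilon/(N+1)$. For each history $g$ of $G$, use Theorem 2, or Theorem 1 when $\varepsilon=0$, to fix an $\eta$-SPE of the contract-free game from $g$. Let $y(g)$ be its payoff vector.

To *fall back* at $g$ is to play this equilibrium and submit no more contracts. No single player can then create a contract. If an unprescribed contract ever takes effect, the players finish that round without payments, using an SPE of the finite game with continuation payoffs $y$. They then fall back afresh. In all these subgames, deviations gain at most $\eta$.

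Let $\underline u(g)$ be the utility of the goals already certified by $g$. A player can always stop paying, so monotonicity gives $y(g)\ge\underline u(g)-\eta$. Along every path, $\underline u$ eventually equals $u$. Hence there are a horizon $n$ and a joint strategy with $\mathbb E[\sum_i\underline u_i(g_n)]\ge W^*-\eta$. In a deterministic game this holds with $\eta=0$.

Put $R(g)=\sum_iy_i(g)$ at time $n$. At earlier times, put
$$R(g)=\max\Big\{\sum_iy_i(g),\ \max_aR(g,a)\Big\},$$
where $R(g,a)$ is the expectation after joint action $a$. Share the gain equally by setting
$$r_i(g)=y_i(g)+\frac1N\Big(R(g)-\sum_jy_j(g)\Big).$$

If $R(g)=\sum_iy_i(g)$, the players fall back. Otherwise all of them sign a contract for a maximizing $a$, with transfers $r(g)-r(g,a)$, which sum to zero. If no contract takes effect, they fall back at $g$.

By backward induction, conforming yields $r_i(g)\ge y_i(g)$, and any deviation yields at most $r_i(g)+\eta$. At the root, $\sum_ir_i=R\ge W^*-(N+1)\eta$. ∎

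## 5 Examples

### 5.1 A Standing Fine

Take the game of Proposition 1 with the trivial protocol and side payments. It has an SPE with three modes, starting in A.

- **A.** $P_1$ stops and $P_2$ passes. If $P_1$ passes instead, switch to B.
- **B.** $P_2$ stops. If it passes instead, switch to C.
- **C.** At every payment stage, $P_2$ is to pay $1$ to $P_1$. Both players pass until it does. Then switch to A.

In A, passing lowers the payoff of $P_1$ from $1$ to $0$. In B, passing gives $P_2$ the net payoff $2-1=1$, the same as stopping. In C, player $P_1$ is willing to wait because it expects $1+1=2$. If $P_2$ neither pays nor stops, it receives $0$. The fine makes the threat in B credible by removing the gain that $P_2$ would get from relenting.

### 5.2 Limits of the Results

Theorem 2 fails for $\varepsilon=0$, even with one reachability goal. In the hide-or-run game [de Alfaro et al., 2007], the runner can win with probability arbitrarily close to $1$. Yet against each of its strategies, the opponent can win with positive probability. Either player can decline to pay, so an exact equilibrium would give the runner at least $1$ and the opponent more than $0$. But net payoffs sum to at most $1$.

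Unlimited budgets also matter. With finite budgets, there is a history at which all money has been discarded. Proposition 1 applies to that subgame, so Theorem 1 would fail.

## 6 Conclusion

With voluntary payments, the value of refusing a coalition can be derived from credible behavior for every finite protocol. Equilibria are exact in deterministic sequential games with LTL goals, and efficiently computable for co-safe goals. They are approximate in concurrent stochastic games with bounded Borel utilities.

Theorem 2 is nonconstructive and may discard money on the equilibrium path. It remains open here whether transfers among the players suffice for it, and whether its equilibria can be computed for temporal goals. Our equilibria resist deviations by one player at a time, including new proposals within the protocol. Resistance to agreements made outside the protocol is a further question.

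## References

- D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 1988.
- *Approximate equilibria in multiplayer Blackwell games.* Preprint, arXiv:2612.40161.
- G. Ashkenazi-Golan, J. Flesch, A. Predtetchinski, E. Solan. Existence of equilibria in repeated games with long-run payoffs. *PNAS*, 2022.
- V. Bruyère, S. Le Roux, A. Pauly, J.-F. Raskin. On the existence of weak subgame perfect equilibria. *FoSSaCS*, 2017.
- V. Bruyère, C. Grandmont, N. Meunier, J.-F. Raskin. Subgame perfection in graph games with ω-recognizable preference relations. arXiv:2609.22906, 2026.
- L. de Alfaro, T. Henzinger, O. Kupferman. Concurrent reachability games. *Theor. Comput. Sci.*, 2007.
- E. A. Emerson, C. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
- J. Flesch, J. Kuipers, A. Mashiah-Yaakovi, G. Schoenmakers, E. Solan, K. Vrieze. Perfect-information games with lower-semicontinuous payoffs. *Math. Oper. Res.*, 2010.
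- J. Flesch, J. Kuipers, A. Mashiah-Yaakovi, G. Schoenmakers, E. Shmaya, E. Solan, K. Vrieze. Non-existence of subgame-perfect ε-equilibrium in perfect information games with infinite horizon. *Int. J. Game Theory*, 2014.
- J. Flesch, A. Predtetchinski. A characterization of subgame-perfect equilibrium plays in Borel games of perfect information. *Math. Oper. Res.*, 2017.
- J. Flesch, E. Solan. Stochastic games with general payoff functions. *Math. Oper. Res.*, 2024.
- S. Goldlücke, S. Kranz. Discounted stochastic games with voluntary transfers. *Economic Theory*, 2018.
- A. Gomes, P. Jehiel. Dynamic processes of social and economic interactions: on the persistence of inefficiencies. *J. Polit. Econ.*, 2005.
- S. Hart, M. Kurz. Endogenous formation of coalitions. *Econometrica*, 1983.
- H. Konishi, D. Ray. Coalition formation as a dynamic process. *J. Econ. Theory*, 2003.
- O. Kupferman, M. Vardi. Model checking of safety properties. *Formal Methods in System Design*, 2001.
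- D. A. Martin. Borel determinacy. *Ann. of Math.*, 1975.
- D. A. Martin. The determinacy of Blackwell games. *J. Symb. Logic*, 1998.
- A. Mashiah-Yaakovi. Correlated equilibria in stochastic games with Borel measurable payoffs. *Dyn. Games Appl.*, 2015.
- E. Solan, N. Vieille. Deterministic multi-player Dynkin games. *J. Math. Econ.*, 2003.
- M. Ummels. Rational behaviour and strategy construction in infinite multiplayer games. *FSTTCS*, 2006.
- A. K. A. Yilmaz, A. Kulkarni, U. Topcu. Dynamic coalitions in games on graphs with preferences over temporal goals. arXiv preprint, 2025.

## A Omitted Proofs

*Proof (Lemma 1).* (a) The first statement is the guarantee of the strategies $\sigma_j$. For the second, an acceptable play lies in $E$, so other players' moves do not lower $\mathsf{Val}_i$. If $v'$ is the first $P_i$-vertex at or after $v$, then $u_i\ge\mathsf{Val}_i(v')\ge\mathsf{Val}_i(v)$. If there is no such vertex, the suffix from $v$ is consistent with $\sigma_i$.

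(b) Let $P_j$ take the non-concession $(v,w)$. By (a), an acceptable play from $w$ has $u_j\ge\mathsf{Val}_j(w)\ge\mathsf{Val}_j(v)$. So the extended play is acceptable, and soundness puts the edge in $E$.

(c) Let $c=\mathsf{Val}_i(v)$ and let $(v,w)$ be a non-concession. It lies in $E$, so $\mathsf{Val}_i(w)\ge c$. By (b), all acceptable plays from $w$ have $u_i\le c$. Applying this to the $\sigma$-play gives $\mathsf{Val}_i(w)=c$, so $w$ is $i$-closed.

A play as in the second statement lies in $E$ and has $\mathsf{Val}_i=c$ throughout. It meets the other players' acceptability constraints because they follow $\sigma$. If it had $u_i>c$, it would be acceptable, contradicting closedness. ∎

*Proof (Lemma 2).* The set $E_0$ is sound, and each restart deletes an edge. Suppose $B_k$ is deleted from a sound $E$ for the pair $(i,c)$. No $\sigma_j$ uses a concession. So every vertex keeps a successor and no value falls. Every play acceptable for $E\setminus B_k$ is therefore acceptable for $E$, and lies in $E$.

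Suppose such a play uses $e\in B_k$, and consider its suffix starting with $e$. Since $e\in B_0$, the suffix has $u_i\le c$. Since $e\in B_{k+1}$, it visits a $P_i$-vertex outside $Z_k$. The new value of that vertex exceeds $c$, a contradiction. ∎

*Proof (Lemma 3).* Let $\mu_i(v)=(c,k)$. The set $B_k$ contains no edge of $P_i$. So $\tau_i(v)$ leads into $Z_k$, and so does every edge of $E$ that $P_i$ can take at $v$. An edge of $P_i$ outside $E$ strictly lowers $\mathsf{Val}_i$, by Lemma 1(b). Finally, $\tau_i(v)$ cannot lower $\mathsf{Val}_i$, since it is either chosen by $\sigma_i$ or is another player's edge in $E$. This proves (a).

In (b), $P_i$ uses only edges of $E$, and the others follow one positional strategy that forces $u_i\le c$.

In (c), the edge lies in $B_0\setminus B_k$. It was dropped at some step $l<k$, so it begins an acceptable play whose $P_i$-vertices lie in $Z_l$. Each of these vertices has $\mu_i<(c,k)$. ∎

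*Proof (Lemma 4).* We may assume $\delta\le\varepsilon$. For each $i$, we attach to every history $h$ a member $D^h$ of its family. At the root, choose one within $\delta/2$ of $\Lambda_i$ there, and let $x_i$ be its value. At a child $g$ of $h$, put
$$x_i(g)=D^h(g)\vee(\Lambda_i(g)-\delta).$$
If $D^h(g)\ge\Lambda_i(g)-\delta$, keep $D^g=D^h$. Otherwise *switch* to a member with $D^g(g)\ge\Lambda_i(g)-\delta/2$. Then $\Lambda-\delta\le x\le\Lambda$.

Let $\sigma(h)$ be an equilibrium of $x$ at $h$. On the children of $h$ we have $D^h\vee x_i=x_i$, so (1) with $y=x$ gives
$$x_i(h)+\tfrac\delta2\,\mathbf 1[\text{switch at }h]\le D^h(h)\le x_i(h,\sigma(h)).$$
Since $x$ is bounded, the expected number of switches under $\sigma$ from any history is finite. Almost surely, $x_i$ eventually agrees with a single member of the family. Hence $\limsup_tx_i(h_t)\le u_i$, and $(\sigma,x)$ is a scheme. ∎

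*Proof (Lemma 5).* Call a bounded $\Lambda\ge0$ *good* if:

- for every $\delta>0$, some scheme has $x\ge\Lambda-\delta$; and
- each $\Lambda_i$ is the supremum of some nonempty family of $\Lambda$-claims.

The first condition implies $\Lambda\le1$. The zero function is good, using $x=0$ and $D=0$.

Let $(\Lambda^\gamma)$ be a nonempty chain of good functions, with pointwise supremum $\Lambda$. The unions of their families consist of $\Lambda$-claims and have supremum $\Lambda$. To apply Lemma 4, let $\alpha$ be an equilibrium of $y$ at $h$ with $\Lambda-\varepsilon\le y\le\Lambda$, and fix $\gamma$.

For each child $g$, choose a chain member $\Lambda'\ge\Lambda^\gamma$ with $\Lambda'(g)\ge\Lambda(g)-\varepsilon/2$. Then choose a scheme with $x\ge\Lambda'-\varepsilon/2$. It satisfies $x\ge\Lambda^\gamma-\varepsilon$ and
$$\Lambda^\gamma(g)-\varepsilon\le y(g)\le x(g)+\varepsilon.$$
So $(\alpha,y)$ is a $\Lambda^\gamma$-threat for every $\gamma$, and all members of the unions satisfy (1). By Lemma 4, $\Lambda$ is good. Zorn's lemma now gives a maximal good function, which we again call $\Lambda$.

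Suppose a $\Lambda$-claim $D$ of $P_i$ has $q=\sup(D-\Lambda_i)>0$. Put $s=(q-\varepsilon/2)^+$ and $D'=(D-s)^+$. Then $D'$ is a $\Lambda$-claim, because $D\vee y_i\le(D'\vee y_i)+s$ and $0\le D'\le D$. Moreover,
$$0<\sup(D'-\Lambda_i)\le\varepsilon/2.$$

Add $D'$ to the family of $P_i$, and let $\Lambda'$ be the new supremum. Take a scheme with $x\ge\Lambda-\varepsilon/2$. If $\Lambda'-\varepsilon\le y\le\Lambda'$, then $\Lambda-\varepsilon\le y\le x+\varepsilon$. So every pair to be checked in Lemma 4 for $\Lambda'$ is a $\Lambda$-threat, and that lemma applies. Since $\Lambda$-claims are also $\Lambda'$-claims, $\Lambda'$ is good. This contradicts maximality. Hence every $\Lambda$-claim of $P_i$ is at most $\Lambda_i$. ∎

*Proof (Lemma 6).* Threats exist at every history, since we may take $y=\Lambda$. Define
$$F_gf=\inf_{(\alpha,y)}\mathsf{BR}_i(f\vee y_i;g,\alpha),$$
where the infimum is over $\Lambda$-threats at $g$. The map $F_g$ is monotone, and $F_g(f+s)\le F_gf+s$ for $s\ge0$. Also $F_g0\ge0$, and $F_g2=2$ because $y\le1+\varepsilon$.

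Consider a two-player game that starts at $h$ with label $r_0=\Lambda_i(h)+\varepsilon/2$. At history $g$ with label $r$, player I chooses a function $f$ from the children of $g$ to $[0,2]$ with $F_gf\ge r$. Player II chooses a child $g'$, which receives label $f(g')$. Player I wins if $\limsup_tr_t\le u_i$. This game is Borel, hence determined.

A winning strategy for I would label the subtree at $h$. Extended by zero, these labels would form a claim exceeding $\Lambda_i$ at $h$, contrary to Lemma 5. So II has a winning strategy $\tau$. It never selects a child with label $0$, since I would then win by playing $f=0$ forever.

We declare some histories *live*, and attach to each live $g$ a position consistent with $\tau$, with last label $r(g)$. The history $h$ is live, with the initial position.

Let $g$ be live, at depth $n$ below $h$. For each child $g'$, let $m(g')$ be the infimum of $f(g')$ over the legal moves $f$ to which $\tau$ replies $g'$. If there is no such move, put $m(g')=2$, and give $g'$ and all its descendants the label $r=2$. Otherwise make $g'$ live, extending the position by such a move with
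$$r(g')=f(g')\le m(g')+\varepsilon2^{-n-3}.$$

We have $F_gm\le r(g)$. Otherwise $f=(m-s)^+$ would be legal for some $s>0$. The reply $g'$ of $\tau$ would then satisfy $m(g')\le(m(g')-s)^+$. This forces $f(g')=0$, which is impossible.

Thus $F_gr\le r(g)+\varepsilon2^{-n-3}$ at live histories. The same inequality holds at the others, where $r=2$. At depth $n$, put
$$U(g)=r(g)+\varepsilon2^{-n-1}.$$
Then $U(h)=\Lambda_i(h)+\varepsilon$, which is (a). Also
$$F_gU\le r(g)+\varepsilon2^{-n-3}+\varepsilon2^{-n-2}<U(g),$$
which gives (c). On a play of live histories, II wins, so $\limsup_t r(h_t)>u_i$. On any other play, $r$ is eventually $2$. This proves (b). ∎
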